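# Multiscale Segmentation of Piecewise Smooth Signals: Excess Loss, Limit Laws and a Comparison with Least Squares

Claude

*Autonomous unpublished manuscript*

## Summary

A multiscale change-point segmentation, such as SMUCE, is a step function with the fewest segments that passes a family of local tests. Guo (2017) asked how it differs from the best approximation of the signal with the same number of segments. The known comparisons hold up to a logarithmic factor.

We answer the question to second order in squared $L^2$-loss. The signal is any fixed piecewise $C^{1,\beta}$ function that is not a step function. The noise is i.i.d. sub-Gaussian with variance $\sigma^2$, all intervals are tested, and the threshold may range from the usual choices up to a small power of the sample size $n$.

If $\hat K$ is the selected number of segments, then with probability tending to one the loss of every solution exceeds that of the best approximation by at most $C\sigma^2\hat K/n$. The smallest asymptotic constant among the solutions is exactly 3. The excess loss of the least squares fit with $\hat K$ segments is of strictly larger order, so every multiscale solution beats that fit in squared error. We also prove a functional central limit theorem for the change-points. Finally, the error of the greedy solution is asymptotically orthogonal to that of the best approximation.

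## 1 Introduction

Consider observations

$$
y_i=f(i/n)+\xi_i,\qquad i=0,\dots,n-1, \tag{1.1}
$$

where the $\xi_i$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $\mathbf Ee^{u\xi_i}\le e^{u^2\sigma_0^2/2}$ for all real $u$. For Gaussian noise one takes $\sigma_0=\sigma$.

Segmentation methods are often applied to signals that contain trends as well as jumps. Most reported change-points then serve to approximate the trend, and the natural benchmark is the best step function of the same complexity. Chapter 5 of Guo (2017) raises this comparison, and also asks how the choice of method affects accuracy. We study three questions.

(i) How many change-points does a multiscale method place on a trend, and where?

(ii) How much does it lose against the best approximation with equally many segments, and how far apart are the two functions?

(iii) Would least squares make better use of these segments?

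### 1.1 Methodology

A *grid interval* is an interval $[a,b)$ with endpoints in $n^{-1}\mathbb Z$. Write $\bar y_I$ for the mean of the observations in $I$. For a threshold $q=q_n$ and $\nu\in\{0,1\}$, put

$$
\lambda(\ell)=q+\nu\sigma_0\sqrt{2\log(e/\ell)}.
$$

A level $c$ is *admissible* on a grid interval $J$ if

$$
\sqrt{n|I|}\,|\bar y_I-c|\le\lambda(|I|)\qquad\text{for all grid intervals }I\subseteq J. \tag{1.2}
$$

We call $J$ *feasible* if it has an admissible level. Let $K(J)$ be the smallest number of feasible intervals that partition $J$, and let $\hat K=K([0,1))$.

A *solution* is a partition of $[0,1)$ into $\hat K$ feasible intervals, with an admissible level on each. We regard it as a step function and call its cut points change-points. The set of all solutions is $\mathcal C_n$. For $\nu=1$ and Gaussian noise, the solution of largest likelihood is SMUCE (Frick et al., 2014).

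Subintervals of feasible intervals are feasible. Hence one obtains a solution by moving from left to right and making each segment as long as possible. We call it the *greedy solution* $\vec f$. Its levels may be any admissible ones.

Let $\|\cdot\|$ be the $L^2$-norm. For each $K$, fix a best approximation $f_K^*$ of $f$ among step functions with at most $K$ segments (see DeVore and Lorentz, 1993, Chapter 12, for existence). Put $\Delta_K=\|f_K^*-f\|$, and define the *excess loss*

$$
\mathcal E(g)=\|g-f\|^2-\Delta_{\hat K}^2 .
$$

### 1.2 Related work

Minimizing complexity under multiscale constraints goes back to Davies and Kovac (2001). Davies et al. (2012) and Frick et al. (2014) developed the version for step functions, and the greedy construction is familiar from that literature.

The closest results are those of Guo (2017) and Li, Guo and Munk (2019). They prove convergence rates over approximation spaces, and the later paper shows that multiscale methods match the best approximation up to a logarithmic factor. Boysen et al. (2009) give corresponding rates for jump-penalized least squares. These results cover rougher signals than ours. They do not identify the leading constant of the loss, and they do not separate the two methods.

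For one split fitted to a smooth signal, least squares has cube-root asymptotics (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). Song et al. (2016) interpolate between that case and a true jump. Section 3.4 uses the same cube-root mechanism. The first-order behaviour of $\Delta_K$ is classical (Burchard and Hale, 1975). Our treatment of neighbouring greedy paths is guided by the stochastic flows of Harris (1984), although we use no result about them.

### 1.3 Main results

Let $\ell_*$ solve $n\sigma^2\ell^3=\lambda(\ell)^2$, and put

$$
Q=\lambda(\ell_*)\sim q+\nu\sigma_0\sqrt{\tfrac23\log n},\qquad
V(t)=\int_0^t|f'|^{2/3},\qquad
k=\frac{V(1)}3\Big(\frac n{Q^2}\Big)^{1/3}.
$$

Let $f$ be piecewise $C^{1,\beta}$ and not a step function, and let $q$ lie in the range of Assumption 2 below. Then $\hat K\sim k$ in probability, and the counting process of the change-points has Brownian fluctuations (Theorem 3.2.1).

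Our main result, Theorem 3.3.1, states that for a universal constant $C_*$,

$$
\big(3-o_P(1)\big)\frac{\sigma^2\hat K}n\le\mathcal E(g)\le C_*\frac{\sigma^2\hat K}n
\qquad\text{for all }g\in\mathcal C_n,
$$

with probability tending to one. The greedy solution attains the constant 3. The loss itself is of order $Q^2\hat K/n$, so every solution matches the best approximation with leading constant one, and the remainder per segment contains no logarithm.

The least squares fit with $\hat K$ segments has an excess loss that is larger by a factor of order at least $\sqrt Q$, which tends to infinity (Theorem 3.4.1). Lastly, $\|\vec f-f^*_{\hat K}\|^2\sim2\Delta_{\hat K}^2$ (Theorem 3.5.1). Thus the greedy solution is as accurate as the best approximation, but does not reproduce its steps.

The main difficulty is uniformity over $\mathcal C_n$. A solution may look ahead, shorten one segment, and recover the lost distance later with the help of the noise. Lemma 3.3.3 bounds how often this can happen, at every scale of shortening.

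Section 2 contains the assumptions and preliminary bounds, Section 3 the theorems and their proofs, and Section 4 a discussion.

## 2 Mathematical methodology

### 2.1 Assumptions and notation

**Assumption 1.** The function $f$ is fixed and $V(1)>0$. There are $\beta\in(0,1]$ and a finite partition of $[0,1)$ into intervals $[a,b)$, on each of which $f$ has a uniformly $\beta$-Hölder derivative.

Jumps, kinks, flat parts and degenerate critical points are all allowed.

**Assumption 2.** Either $\nu=1$ and $0\le q\le n^\theta$, or $\nu=0$ and $\sigma_0\sqrt{2\log n}\le q\le n^\theta$. Here $\theta=\kappa/100$ and $\kappa=\kappa_0\beta$, where $\kappa_0\le1/300$ is a small positive universal constant fixed in Section 3.1.

Both assumptions hold throughout. In the proofs, $n$ is large and we scale the data so that $\sigma=1$. Then $Q^2\ge\frac12\log n$, and

$$
\lambda(\ell)\asymp Q\qquad\text{for }1/n\le\ell\le n^{-1/4}.
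$$

The constants $c,C>0$ may change from line to line. For random variables, $\|\cdot\|_p$ is the $L^p$-norm.

For adjacent grid intervals $J,J'$, cutting and joining partitions gives

$$
K(J\cup J')\le K(J)+K(J')\le K(J\cup J')+1. \tag{2.1}
$$

For the same reason, the number of segments of any solution that meet $J$ lies between $K(J)$ and $K(J)+2$.

### 2.2 Blocks

Partition $[0,1)$ into grid intervals $B$, called *blocks*, with $n^{\kappa-1/3}\le|B|\le2n^{\kappa-1/3}$. Choose them so that the design points of each block lie in one smooth piece of $f$. On $B$, let $\tilde f$ be the tangent to $f$ at the midpoint, and let $s_B$ be its slope. Put

$$
k_B=\tfrac13(n/Q^2)^{1/3}|s_B|^{2/3}|B|,\qquad \gamma=\frac{9Q^2}{2n}\asymp k^{-3}.
$$

Assumption 1 gives

$$
\max_i|(f-\tilde f)(i/n)|\le Cn^{-1/3-\beta/4},\qquad
\|f-\tilde f\|\le Cn^{-1/3-\beta/6},\qquad
\sum_Bk_B=k\big(1+o(Q^{-2})\big). \tag{2.2}
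$$

A block is *regular* if $|s_B|\ge n^{-\kappa}$, and *flat* otherwise. There are $O(n^{1/3-\kappa})$ blocks, and flat blocks have $k_B\le Cn^{\kappa/3}$. We shall repeatedly use

$$
n^{1/3-\kappa/3}=o(k/Q^2). \tag{2.3}
$$

Cutting the segments of a step function at the block boundaries produces its *pieces*. A grid interval $I$ is *loud* if $|\sum_{i/n\in I}\xi_i|>0.95\,\lambda(|I|)\sqrt{n|I|}$.

**Lemma 2.2.1.**

(i) *A given interval of length at most $n^{-1/4}$ contains a loud interval with probability $O(n^{-1/8})$.*

(ii) *For every $p$ and every block, $\|K(B)\|_p\le C_p(1+k_B)$.*

(iii) *With probability tending to one, $\int_J(g-\tilde f)^2\le C\gamma$ for every piece $J$ of every $g\in\mathcal C_n$.*

*Proof.* (i) Consider the intervals with between $M$ and $1.01M$ observations, and mark every $\lceil M/100\rceil$-th grid point. The noise sum over such an interval splits at a mark into a backward sum of at most $M/100$ terms and an independent forward sum of at most $1.01M$ terms.

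For partial sums $S_j$, Doob's inequality gives $\mathbf E\max_{j\le m}e^{uS_j}\le4e^{mu^2\sigma_0^2/2}$. Also $\lambda^2\ge2\sigma_0^2\log(n/M)$ on the intervals considered. So each mark gives rise to a loud interval with probability at most

$$
32(M/n)^{0.95^2/1.02}\le32(M/n)^{0.88}.
$$

Sum over $O(n^{3/4}/M)$ marks and $O(\log n)$ values of $M$.

(ii) By (2.2), an interval $J\subseteq B$ is feasible if it contains no loud interval and $s_B^2|J|^3\le c\gamma$. Scan $B$ from the left, and restart whenever a loud interval has been completed. By independence and (i), the number $D$ of restarts has a geometric tail. Make the last observation before each restart a segment of its own. This gives $K(B)\le C(1+k_B+D)$.

(iii) With probability tending to one, all standardized noise sums over grid intervals are at most $3\sigma_0\sqrt{\log n}\le CQ$ in absolute value. Apply (1.2) to $J$ and to its left half, rounded to the grid. This bounds both $s_B^2|J|^3$ and $|J|(c-\tilde f(\operatorname{mid}J))^2$ by $C\gamma$, where $c$ is the level on $J$. If $|J|=1/n$, the first bound is trivial. ∎

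### 2.3 The best approximation

For a piece $J\subseteq B$ with level $c$, put $u=k_B|J|/|B|$ and define

$$
\operatorname{cost}(J,c)=\frac\gamma2(u-1)^2(u+2)+|J|\big(c-\tilde f(\operatorname{mid}J)\big)^2\ \ge0 .
$$

Since $s_B^2|J|^3=6\gamma u^3$, we have

$$
\operatorname{cost}(J,c)=\int_J(c-\tilde f)^2+\gamma-\tfrac32\gamma u. \tag{2.4}
$$

Let $G(g)$ be the total cost of the pieces of $g$.

**Lemma 2.3.1.** *Let $K=k(1+o(1/Q))$. Then $\Delta_K^2\sim\gamma k/2$. Uniformly over step functions $g$ with $K'\le K$ segments and $\|g-f\|=O(1/k)$,*

$$
\|g-f\|^2-\Delta_K^2=G(g)+\gamma(K-K')+o(k/n).
$$

*Proof.* By (2.2), replacing $f$ by $\tilde f$ changes $\|g-f\|^2$ by $o(k/n)$. Summing (2.4) and using (2.3) therefore gives

$$
\|g-f\|^2=G(g)+\tfrac32\gamma k-\gamma K'+o(k/n). \tag{2.5}
$$

Let $\alpha=(K-\#\{\text{blocks}\})/\sum_Bk_B=1+o(1/Q)$. Divide each block into $\lfloor\alpha k_B\rfloor+1$ equal segments. This uses at most $K$ segments and approximates $\tilde f$ with squared error at most

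$$
\frac\gamma{2\alpha^2}\sum_Bk_B=\tfrac32\gamma k-\gamma K+o(k/n).
$$

Hence $\Delta_K^2\le\frac32\gamma k-\gamma K+o(k/n)$. The reverse inequality follows from (2.5) for $f_K^*$, because $G\ge0$. ∎

## 3 Theory

### 3.1 The length of one segment

Fix a regular block. After changing the sign of the data if necessary, its slope $s$ is positive. Let $\ell_B$ solve $ns^2\ell^3=\lambda(\ell)^2$, and put $Q_B=\lambda(\ell_B)\asymp Q$ and $\omega_B=|Q_B-Q|$.

Since $\lambda$ is nonincreasing, $|\log(\ell_B/\ell_*)|\le\frac23|\log s|$. Hence $\omega_B\le C|\log s|/\sqrt{\log n}$. As $s^{2/3}\log^2s$ is bounded on bounded sets,

$$
\sum_{B\text{ regular}}k_B\,\omega_B^2=o(k). \tag{3.1}
$$

Measure positions in units of $h=3\ell_B$ and heights in units of $sh$, with origins chosen so that $B=[0,N)$ and $\tilde f(x)=x$. The grid now has mesh $\delta=1/(nh)\le n^{-2/3}$, and (1.2) becomes

$$
|\bar y_I-c|\le w(|I|),\qquad w(\ell)=\frac{\lambda(h\ell)}{Q_B\sqrt{27\ell}}.
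$$

Define the noise level $\varepsilon=1/(\sqrt{27}\,Q_B)$ and the tolerance $\eta=n^{-\beta/20}$. Then

$$
N=k_B(Q/Q_B)^{2/3},\qquad n^{\kappa/4}\le N\le n^\kappa,\qquad \varepsilon^{-20}\le N,\qquad\eta\le N^{-15}.
$$

By (3.1), the values of $N$ over all regular blocks sum to $k(1+o(1/Q))$. All estimates below are uniform over regular blocks.

Extend the data of the block to $[0,2N)$, using the same tangent line and fresh noise. For grid points $x\in[0,N]$, let $R(x)$ be the largest grid point $t$ such that $[x,t)$ is feasible.

We use Skorokhod's embedding (Hall and Heyde, 1980, Appendix I). It provides a Brownian motion $W$ and stopping times $\tau_m$ such that $W(\tau_m)$ is $\sqrt\delta$ times the sum of the first $m$ noise variables. The increments of $\tau_m/\delta$ are i.i.d. with mean one and finite moments of all orders. We extend $W$ to negative times, and make these constructions independently for different blocks.

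Put

$$
H(x)=1+\sup_{x-3\le u<v\le x+3}\frac{|W(v)-W(u)|}{(v-u)^{2/5}},\qquad \rho(x)=(\varepsilon H(x))^{5/4}.
$$

The supremum of $H$ over a unit interval has a Gaussian tail. For a small universal constant $c_1$, chosen in the next proof, let $\Omega$ be the event that

- $\varepsilon H\le c_1$ on $[-N,3N]$;
- $|\tau_m-m\delta|\le n^{-1/4}$ whenever $m\delta\le2N$;
- $[0,2N)$ contains no loud interval.

The Gaussian tail, the inequalities of Doob and Rosenthal, and Lemma 2.2.1(i) give $\mathbf P(\Omega^c)\le CNe^{-c/\varepsilon^2}+O(n^{-1/8})$. We fix $\kappa_0$ so small that

$$
\mathbf P(\Omega^c)\le N^{-20}.
$$

For any real interval $I$, put $Y_I=\operatorname{mid}I+\varepsilon W(I)/|I|$, where $W(I)$ is the increment over $I$. On $\Omega$, (2.2) and $sh\ge n^{-(1+\kappa)/3}$ give

$$
|I|\,|\bar y_I-Y_I|=o(\eta)\qquad\text{for grid intervals with }|I|\le2. \tag{3.2}
$$

The upper and lower limits for the level of a segment $[x,t)$ will be described by

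$$
\begin{aligned}
U(x)&=\min\{Y_I+w(|I|):\ I\subseteq[x,x+\tfrac12],\ |I|\ge\tfrac14\},\\
L(t)&=\max\{Y_I-w(|I|):\ I\subseteq[t-\tfrac12,t],\ |I|\ge\tfrac14\}.
\end{aligned}
$$

Define $A(x)=3\big(W(x+\frac13)-W(x)\big)$, which has variance 3, and the stopping times

$$
R_\pm(x)=(x+1.1)\wedge\inf\{t\ge x+0.9:\ L(t)\ge U(x)\pm\eta\}.
$$

**Lemma 3.1.1.**

(i) *For all $x$ and all $t\in[x+\frac12,x+2]$,*

$$
\begin{aligned}
U(x)&=x+\tfrac12+\varepsilon A(x)+O(\rho(x)),\\
L(t)&=t-\tfrac12+\varepsilon A(t-\tfrac13)+O(\rho(x)),\\
R_\pm(x)&=x+1+\varepsilon\big(A(x)-A(x+\tfrac23)\big)+O(\rho(x)).
\end{aligned}
$$

(ii) *On $\Omega$, the maps $R_\pm$ are nondecreasing on $[-N/2,5N/2]$.*

(iii) *On $\Omega$, let $x\in[0,N]$ be a grid point. Every level admissible on a grid interval $[x,t)$ with $\frac12\le t-x\le2$ lies in $[L(t)-\eta,U(x)+\eta]$. Moreover,*

$$
R_-(x')\le R(x)\le R_+(x')\qquad\text{whenever }|x'-x|\le2n^{-1/4}.
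$$

*Proof.* (i) Fix $\ell_0$ with $0.05(27\ell_0)^{-1/2}=2$. The function $\ell/2+(27\ell)^{-1/2}$ has a unique, nondegenerate minimum $\frac12$ at $\ell=\frac13$. On $[\ell_0,2]$ we have $|w(\ell)-(27\ell)^{-1/2}|\le C\varepsilon|\ell-\frac13|$.

Let $I=[x+a,x+a+\ell]\subseteq[x,x+2]$ with $\ell\ge\ell_0$, and put $v=a+|\ell-\frac13|$. Then

$$
Y_I+w(\ell)\ge x+\tfrac12+\varepsilon A(x)+cv^2-C\varepsilon H(x)v^{2/5}, \tag{3.3}
$$

with equality at $v=0$. Minimizing over $v$ gives the expansion of $U$. That of $L$ follows by reflection.

If $\varepsilon H(x)\le c_1$ and $c_1$ is small, then $t=R_\pm(x)$ lies strictly between $x+0.9$ and $x+1.1$ and solves $L(t)=U(x)\pm\eta$. Thus $|t-x-1|\le C\varepsilon H(x)$, and

$$
\varepsilon\,|A(t-\tfrac13)-A(x+\tfrac23)|\le C(\varepsilon H(x))^{7/5}.
$$

The third expansion follows. It is trivial if $\varepsilon H(x)>c_1$.

(ii) Take $c_1$ so small that, on $\Omega$, any interval in (3.3) which improves on $v=0$ has $v\le1/12$. Such an interval occurs in the definition of $U(x)$. Hence $U(x)$ is the minimum over all intervals in (3.3), and so $U$ is nondecreasing. The same holds for $L$. Since $R_\pm(x)$ is the first time at which $L$ reaches $U(x)\pm\eta$, it is nondecreasing too.

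(iii) Grid intervals $I\subseteq[x,t)$ shorter than $\ell_0$ are not loud. They satisfy

$$
\bar y_I+w(|I|)\ge x-o(1)+0.05\,w(|I|)\ge x+1,
$$

and so do not affect the upper limit for the level. For longer intervals, use (3.2), the proof of (ii), and rounding to the grid. This shows that the upper limit is $U(x)+o(\eta)$. Likewise the lower limit is $L(t)+o(\eta)$.

Finally, $U$ and $L$ change by $O(n^{-1/10})=o(\eta)$ when their argument moves by at most $2n^{-1/4}$. So the first grid point at or after $R_-(x')$ is a feasible right endpoint, and the first at or after $R_+(x')$ is not. ∎

Superscripts will denote iterates. By the strong Markov property, for a bounded stopping time $T$ the sequences $R_\pm^j(T)$, $j\ge0$, are random walks with steps in $[0.9,1.1]$. By Lemma 3.1.1(i), the steps have means $\mu_\pm=1+O(\varepsilon^{5/4})$ and variances $(6+o(1))\varepsilon^2$. Their centred $L^p$-norms are $O(\varepsilon)$. Write $\mu=\mu_+$.

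**Lemma 3.1.2.** *We have $0\le\mu_+-\mu_-\le N^{-10}$. For every stopping time $T\in[0,2]$,*

$$
\mathbf P\Big(\max_{j\le2N}|R_+^j(T)-R_-^j(T)|>1/N\Big)=O(N^{-7}). \tag{3.4}
$$

*Furthermore,*

$$
\mu\,\mathbf EK(B)=N+O(1),\qquad\operatorname{Var}K(B)=(6+o(1))\varepsilon^2N. \tag{3.5}
$$

*Proof.* Add $10\eta t^2$ to $\varepsilon W(t)$. This raises $Y_I$ by $20\eta\operatorname{mid}I$. For $t\ge0.9$, it therefore raises $L(t)-U(0)$ by at least $20\eta(0.9-\frac38-\frac38)=3\eta$. So the new value of $R_+(0)$ is at most the old value of $R_-(0)$. By the Cameron–Martin theorem, the shift changes the law of $W$ on $[0,1.1]$ by $O(\eta/\varepsilon)$ in total variation. This proves the first claim.

On $\Omega$, the difference $R_+^j(T)-R_-^j(T)$ is nonnegative. Its expectation on $\Omega$ is at most $j(\mu_+-\mu_-)+CN\,\mathbf P(\Omega^c)=O(N^{-9})$. Markov's inequality and a union bound give (3.4).

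Let $K_\pm$ be the first $j$ with $R_\pm^j(0)\ge N$. On $\Omega$ we have $K_+\le K(B)\le K_-$. By (3.4), $K_-\le K_++1$ with probability $1-O(N^{-7})$. Lemma 2.2.1(ii) then gives $\|K(B)-K_+\|_2=O(1)$. The overshoot at time $K_+$ is bounded, so Wald's two identities yield (3.5). ∎

### 3.2 Number and locations of the change-points

**Theorem 3.2.1.** *Under Assumptions 1 and 2, $\hat K=k(1+o_P(1/Q))$. There are deterministic functions $m_n$ with the following property. For any measurable choice of a solution, let $\hat J(t)$ be its number of change-points in $[0,t]$. Then*

$$
\frac{3Q}{\sigma\sqrt{2k}}\big(\hat J(t)-m_n(t)\big)\ \Rightarrow\ \mathbb B\big(V(t)/V(1)\big)\qquad\text{in }D[0,1],
$$

*where $\mathbb B$ is a standard Brownian motion.*

*Proof.* (i) *Sums over blocks.* The variables $K(B)$ are independent. For regular blocks use (3.1) and (3.5). For flat blocks use Lemma 2.2.1(ii) and (2.3). Uniformly in $t$, this gives

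$$
\sum_B\mathbf EK(B)=k+o(k/Q),\qquad
\sum_{B\subseteq[0,t)}\operatorname{Var}K(B)=\frac{2k}{9Q^2}\Big(\frac{V(t)}{V(1)}+o(1)\Big).
$$

By (2.1), $\hat K=\sum_BK(B)+O(n^{1/3-\kappa})$, which proves the first claim. The fourth moments sum to $O(n^{1/3+3\kappa})=o(k^2/Q^4)$. Thus Lyapunov's condition holds, and the centred partial sums over blocks have the stated limit.

(ii) *Block boundaries.* For a block boundary $t$, put

$$
Z_t=K([0,t))-\sum_{B\subseteq[0,t)}K(B).
$$

Apply (2.1) at both ends of a block. It shows that changing the data in that block changes $Z_t$ by at most 2. McDiarmid's inequality and a union bound give

$$
\max_t|Z_t-\mathbf EZ_t|=O_P\big((n^{1/3-\kappa}\log n)^{1/2}\big)=o_P(\sqrt k/Q).
$$

For general $t$, let $t'$ be the last block boundary at or before $t$, and put $m_n(t)=\mathbf EK([0,t'))$. Then $|\hat J(t)-K([0,t'))|\le\max_BK(B)+C=o_P(\sqrt k/Q)$, by Lemma 2.2.1(ii). ∎

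### 3.3 Excess loss

**Theorem 3.3.1.** *There is a universal constant $C_*$ such that, under Assumptions 1 and 2,*

$$
\mathbf P\Big(\sup_{g\in\mathcal C_n}\mathcal E(g)\le C_*\frac{\sigma^2\hat K}n\Big)\to1.
$$

*Moreover, in probability,*

$$
\frac n{\sigma^2\hat K}\inf_{g\in\mathcal C_n}\mathcal E(g)\to3,\qquad
\frac n{\sigma^2\hat K}\,\mathcal E(\vec f\,)\to3,\qquad
\Big(\frac n{Q^2}\Big)^{2/3}\Delta^2_{\hat K}\to\frac34V(1).
$$

We need two lemmas on a regular block. Their constants are universal. The first says that two nearby walks stay together for longer than either stays near its mean, because they read almost the same noise.

**Lemma 3.3.2.** *Let $\varepsilon^{1.1}\le d\le1$, let $m\ge1$ be an integer, and suppose that $\vartheta=m\varepsilon^2d^{-7/4}\le4$. For every real $x$ and every $p\ge1$, outside an event of probability at most $C_p(\vartheta d)^p$,*

$$
|R_\pm^j(x)-x-j\mu|\le d^{5/6},\qquad R_+^j(x+d)-R_+^j(x)\le2d\qquad\text{for all }j\le m. \tag{3.6}
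$$

*Proof.* The largest centred partial sum of the steps has $L^r$-norm at most $C_r\varepsilon\sqrt m=C_r\vartheta^{1/2}d^{7/8}$. Also $m(\mu_+-\mu_-)=o(d)$. Since $7/8>5/6$, Markov's inequality with large $r$ proves the first bound.

For the second, put $X_j=R_+^j(x)$. Let $\Psi(t)=0$ for $t<x$, and on $[X_j,X_{j+1})$ let

$$
\Psi(t)=3\cdot\mathbf 1\{t<X_j+\tfrac13\}-3\cdot\mathbf 1\{t\ge X_j+\tfrac23\}.
$$

This process is adapted. By Lemma 3.1.1(i),

$$
X_{j+1}-X_j=\mu+\varepsilon\int_{X_j}^{X_{j+1}}\Psi\,dW+\zeta_j, \tag{3.7}
$$

where the $\zeta_j$ are i.i.d. and centred, with $\|\zeta_j\|_r\le C_r\varepsilon^{5/4}$. Here we used that replacing the upper limit $X_j+1$ by $X_{j+1}$ costs $O((\varepsilon H(X_j))^{7/5})$. Define $X_j',\Psi',\zeta_j'$ in the same way from $x+d$, and put $M_t=\int_x^t(\Psi'-\Psi)\,dW$.

We may assume that $H\le\varepsilon^{-1/20}$ on $[x,x+2m+2]$. Indeed, this fails with probability smaller than any power of $\varepsilon$, while $\vartheta d\ge\varepsilon^2$. All steps are then $1+O(\varepsilon^{19/20})$.

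Suppose that $|X_j'-X_j|>2d$ for some $j\le m$, and let $j_*$ be the first such index. For $j\le j_*$,

$$
|X_j'-X_j|\le2d+C\varepsilon^{19/20}\le Cd^{4/5}.
$$

The functions $\Psi$ and $\Psi'$ can differ only between corresponding switching times. Hence $\langle M\rangle_{t_*}\le Cmd^{4/5}$ at $t_*=X_{j_*}\wedge X'_{j_*}$. Subtracting the two versions of (3.7) and summing gives

$$
d<|X'_{j_*}-X_{j_*}-d|\le\varepsilon|M_{t_*}|+C\varepsilon^{19/20}d^{8/25}
+\Big|\sum_{j<j_*}\zeta_j\Big|+\Big|\sum_{j<j_*}\zeta_j'\Big|.
$$

The second term on the right bounds the integral between $X_{j_*}$ and $X'_{j_*}$. It is $o(d)$, because $d\ge\varepsilon^{1.1}$. For the first term, the exponential martingale inequality gives

$$
\mathbf P\big(\exists t:\ \varepsilon|M_t|\ge d/4,\ \langle M\rangle_t\le Cmd^{4/5}\big)\le2\exp\big(-c/(\vartheta d^{11/20})\big).
$$

The last two terms, maximized over $j_*\le m$, have $L^r$-norm at most $C_r\varepsilon^{5/4}\sqrt m\le C_r\vartheta^{1/2}d^{1.1}$. Markov's inequality completes the proof. ∎

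Call grid points $0\le x_0<\dots<x_r<N$ a *minimal chain* if $x_0\le1.1$, $x_r\ge N-1.1$, and

$$
x_{i+1}\le R(x_i),\qquad x_{i+j}>R^{j-1}(x_i)\quad\text{for }j\ge1, \tag{3.8}
$$

whenever the indices are in range. On $\Omega$, the change-points of any solution in $B$ form a minimal chain. Indeed, if the second inequality failed, $j$ segments could be replaced by $j-1$.

On $\Omega$, a minimal chain has $r\le K(B)$ and $x_{i+2}>x_i+0.9$. In particular it has at most four points in a unit interval. Its *deficits* are

$$
D_j=R_+(x_j)-x_{j+1}\in[0,1.1].
$$

Write $\mathbf E^*[\,\cdot\,]=\mathbf E[\mathbf 1_\Omega\sup(\cdot)]$, where the supremum is over all minimal chains and their admissible levels.

**Lemma 3.3.3.** *For $\varepsilon^{1.1}\le d\le1$,*

$$
\mathbf E^*\#\{j:D_j\ge2d\}\le CN\varepsilon^2d^{-23/12}.
$$

*Consequently, for $0<z\le2$,*

$$
\mathbf E^*\sum_{j:\,D_j\le z}D_j^2\le CN\varepsilon^2\big(z^{1/12}+\varepsilon^{1/5}\big). \tag{3.9}
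$$

*Proof.* (i) *A tiling that does not depend on the chain.* Let $m_0$ be the largest power of two not exceeding $d^{7/4}\varepsilon^{-2}$. Consider dyadic tiles $[a,a+m)$ with $1\le m\le m_0$. Call a tile *rigid* if (3.6) holds for $4m$ steps from every starting point $a+id$ with $|i|\le\lceil5/d\rceil$. By Lemma 3.3.2 with $p=3$, a tile fails to be rigid with probability at most $C(md/m_0)^2$.

Cover $[0,N)$ by tiles of length $m_0$. Bisect each tile repeatedly until it is rigid or has length one. Let $T_1$ be the number of final tiles, and $T_2$ the number of these that are not rigid. Summing the failure probabilities gives

$$
\mathbf ET_1\le CN/m_0,\qquad\mathbf ET_2\le CNd/m_0 .
$$

(ii) *One rigid tile.* Work on $\Omega$. Suppose that the steps of a minimal chain starting in a rigid tile $[a,a+m)$ are those from $x_l,\dots,x_{l+v-1}$. Then $v\le4m$ and $x_l\in[a,a+1.1]$.

For $0\le j\le v$, let $i_j$ be the smallest index $i$, with $|i|\le\lceil5/d\rceil$, such that

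$$
x_{l+j}\le R_+^j(a+id).
$$

By monotonicity of $R_+$, these indices exist and are nonincreasing in $j$. They never reach $-\lceil5/d\rceil$. To see this, note that (3.8) and (3.6) give, for $j\ge1$,

$$
x_{l+j}>R_-^{j-1}(a)\ge a+j\mu-2.1,
$$

whereas the lowest walk is at most $a+j\mu-4$.

Neighbouring walks are at most $2d$ apart. So each deficit of at least $2d$ lowers the index by at least one. If there are $\pi$ such deficits in the tile, then $i_v\le i_0-\pi$. Since $x_l>a+(i_0-1)d$, (3.6) yields

$$
x_{l+v}-x_l\le v\mu-d\pi+2d^{5/6}.
$$

For a unit tile that is not rigid, the same bound holds with $C$ in place of $2d^{5/6}$.

(iii) *Summation.* Add these inequalities over all tiles. Since $r\le K(B)$ and $x_r-x_0\ge N-3$,

$$
d\,\#\{j:D_j\ge2d\}\le|\mu K(B)-N|+3+2d^{5/6}T_1+CT_2 .
$$

The right side does not depend on the chain. By (3.5), its mean is at most $C\sqrt N+CN\varepsilon^2d^{-11/12}$. As $\sqrt N=o(N\varepsilon^2)$, the first claim follows.

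For (3.9), sum over dyadic ranges of the deficits. Those below $2\varepsilon^{1.1}$ contribute $O(N\varepsilon^{2.2})$. ∎

*Proof of Theorem 3.3.1.* (i) *One segment.* Consider a minimal chain on $\Omega$. Let $t_j=x_{j+1}-x_j$, and let $b_j$ be the level on this segment minus its midpoint. Define

$$
e_j=\tfrac1{12}(t_j-1)^2(t_j+2)+t_jb_j^2,\qquad S=\varepsilon^{-2}\sum_{j<r}e_j .
$$

The variable $u$ of Section 2.3 equals $t_j(Q_B/Q)^{2/3}$. Hence the cost of the segment, in the original units, satisfies

$$
\sqrt{n\operatorname{cost}}=\sqrt{e_j}/\varepsilon+O(\omega_B). \tag{3.10}
$$

Write $A_j=A(x_j)$ and $A_j'=A(x_j+\frac23)$. If $t_j\ge\frac12$, Lemma 3.1.1 gives

$$
t_j-1=\varepsilon(A_j-A_j')+O\big(D_j+\rho(x_j)\big),\qquad
b_j=\tfrac\varepsilon2(A_j+A_j')+O\big(D_j+\rho(x_j)\big).
$$

For the lower limit of $b_j$ we used $\varepsilon HD^{2/5}\le D+(\varepsilon H)^{5/3}$. Consequently,

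$$
\sqrt{e_j}=\varepsilon\sqrt{F(x_j)}+O\big(D_j+\rho(x_j)\big),\qquad
F(x)=\tfrac12\big(A(x)^2+A(x+\tfrac23)^2\big). \tag{3.11}
$$

This also holds if $t_j<\frac12$. In that case $D_j\ge0.4$, and $e_j\le C$ because the segment is not loud and $\ell w(\ell)^2\le C$.

We have $\mathbf E^*\sum_jH(x_j)^p\le C_pN$ for every $p$. Therefore (3.9) and (3.11) imply

$$
\mathbf E^*S\le CN. \tag{3.12}
$$

(ii) *A uniform law of large numbers.* Note that $\mathbf EF(x)=3$. We claim that

$$
\mathbf E^*\Big|\sum_jF(x_j)-3N\Big|=o(N). \tag{3.13}
$$

Cut the block into windows $[a,a+M)$ of fixed integer length $M$. By (3.12), the number of steps with $|t_j-1|>\sqrt\varepsilon$ has $\mathbf E^*$-mean $O(N\varepsilon)$. By the Cauchy–Schwarz inequality, the windows meeting such steps contribute $o(N)$. So do the windows at the two ends of the block.

In any other window, the chain is within $2M\sqrt\varepsilon$ of a translate of $\mathbb Z$. Its sum there differs from $3M$ by at most

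$$
\sup_{0\le u\le1}\Big|\sum_{i<M}\big(F(a+u+i)-3\big)\Big|
+C\big(1+M(M\sqrt\varepsilon)^{2/5}\big)\sup_{[a,a+M]}H^2 .
$$

The functions $F(i+\cdot)$ form a stationary, finitely dependent, integrable sequence in $C[0,1]$. By the law of large numbers, the first term has mean $o(M)$ as $M\to\infty$. The second has mean $O(\log M)$ once $n$ is large. Letting $n\to\infty$ and then $M\to\infty$ proves (3.13).

(iii) *The constant 3.* Discard from $S$ the terms with $D_j>\sqrt\varepsilon$. By (3.9), their number has $\mathbf E^*$-mean $O(N\varepsilon)$, so (3.13) remains true without them. For the remaining terms, (3.9) shows that the squared errors in (3.11) sum to $o(N\varepsilon^2)$ in $\mathbf E^*$-mean. Hence

$$
\mathbf E^*(3N-S)_+=o(N). \tag{3.14}
$$

For the greedy solution, $x_{j+1}=R(x_j)\ge R_-(x_j)$. Thus $D_j=O(\rho(x_j))$ by Lemma 3.1.1(i). Its value $\vec S$ therefore satisfies

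$$
\mathbf E\big[\mathbf 1_\Omega|\vec S-3N|\big]=o(N). \tag{3.15}
$$

(iv) *Summation over blocks.* By Theorem 3.2.1 and Lemma 2.2.1(iii), Lemma 2.3.1 applies with probability tending to one. It gives the limit of $\Delta_{\hat K}^2$, and

$$
\mathcal E(g)=G(g)+o_P(k/n)\qquad\text{uniformly over }g\in\mathcal C_n.
$$

The pieces not yet treated lie in flat blocks, in blocks where $\Omega$ fails, or at the ends of blocks. By Lemma 2.2.1(ii), there are $O_P(n^{1/3-2\kappa/3})$ of them. Each costs $O(\gamma)$ by Lemma 2.2.1(iii) and (2.4). By (2.3), their total cost is $o_P(k/n)$.

Now (3.1) and (3.10) give, uniformly over $\mathcal C_n$,

$$
\sqrt{nG(g)}=\Big(\sum_{B\text{ regular}}\mathbf 1_\Omega S\Big)^{1/2}+o_P(\sqrt k).
$$

The two limits equal to 3 follow from (3.14) and (3.15).

Finally, the variables $\mathbf 1_\Omega\sup S$ are independent across blocks, and each is at most $CN\varepsilon^{-2}\le n^{2\kappa}$. By (3.12), their sum has mean at most $Ck$, with $C$ universal, and variance $o(k^2)$. Chebyshev's inequality gives the upper bound. ∎

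**Remark 3.3.4.** To leading order, a greedy segment depends only on the noise averages over its first and last thirds. Their difference perturbs the length, and their sum perturbs the level. Each contributes $3/2$ to the constant 3.

**Example 3.3.5.** Take Gaussian noise, $\nu=1$ and a bounded threshold $q\ge0$, as for SMUCE at the usual significance levels. Then $Q^2\sim\frac23\sigma^2\log n$. For every $f$ satisfying Assumption 1,

$$
\hat K\sim V(1)\Big(\frac n{18\sigma^2\log n}\Big)^{1/3}
$$

in probability, with Gaussian fluctuations of asymptotic variance $k/(3\log n)$. The ratio $\|g-f\|^2/\Delta_{\hat K}^2$ is $1+O_P(1/\log n)$ for SMUCE, and $1+(2+o_P(1))/\log n$ for the greedy solution.

### 3.4 Comparison with least squares

Let $\check f$ minimize $\sum_i(y_i-g(i/n))^2$ over step functions $g$ with at most $\hat K$ segments and change-points on the grid.

**Theorem 3.4.1.** *Under Assumptions 1 and 2, there is $c>0$ such that, with probability tending to one,*

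$$
\mathcal E(\check f)\ge c\sqrt Q\,\sup_{g\in\mathcal C_n}\mathcal E(g).
$$

*In particular, with probability tending to one, $\|g-f\|<\|\check f-f\|$ for all $g\in\mathcal C_n$.*

*Proof.* By Theorem 3.3.1, it suffices to show that $\mathcal E(\check f)\ge c\sqrt Q\,k/n$. This is clear if $\|\check f-f\|^2>2\Delta_{\hat K}^2$. Otherwise Lemma 2.3.1 gives $\mathcal E(\check f)\ge G(\check f)-o_P(k/n)$.

Consider the regular blocks with $\omega_B\le1$ on which $\Omega$ holds. By (3.1), their rescaled lengths sum to $(1-o_P(1))k$. Cut them into windows of length 90. Call a window *cheap* if every piece of $\check f$ meeting it costs at most $\sqrt Q/n$.

A piece of rescaled length $t$ meets at most $2+t$ windows, and for $t\ge2$ it costs at least $cQ^2t/n$. Thus $G(\check f)$ is at least $c\sqrt Q/n$ times the number of windows that are not cheap. It remains to show that a given window is cheap, on $\Omega$, with probability $o(1)$.

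In a cheap window, the segment lengths are $1+O(\varepsilon^{3/4})$, and the levels are within $O(\varepsilon^{3/4})$ of the midpoints. Take 80 consecutive change-points $x_j$ in its interior. Let $a_j$ be the average of the two levels adjacent to $x_j$. There is a point $p\in\varepsilon\mathbb Z$, among $O(1/\varepsilon)$ candidates, such that

$$
|x_j-p_j|\le v,\qquad|a_j-p_j|\le v,\qquad\text{where }p_j=p+j,\quad v=C\varepsilon^{3/4}.
$$

The jump at $x_j$ is upward. Moving it to the right with the levels fixed cannot reduce the residual sum of squares. Hence $\bar y_{[x_j,t)}\ge a_j$ for all grid points $t$ inside the next segment.

Put $z=\varepsilon^{0.7}$. By (3.2) and rounding to the grid,

$$
\min_{p_j+v\le t\le p_j+z}\big(W(t)-W(p_j+v)\big)\ \ge\ -\operatorname*{osc}_{[p_j-v,\,p_j+v]}W-Cz^2/\varepsilon .
$$

For fixed $p$, the two sides of this inequality are independent. By the reflection principle, it holds with probability at most

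$$
C\big(\sqrt v+z^2/\varepsilon\big)/\sqrt z\le C\varepsilon^{1/40}.
$$

The 80 events involve disjoint increments of $W$, so they are independent. A union bound over $p$ gives probability $O(\varepsilon^{-1}\varepsilon^2)=o(1)$. ∎

**Remark 3.4.2.** In the Heavisine simulations of Guo (2017, Section 4.3.3), SMUCE has a larger loss than penalized least squares. There each method selects its own number of segments. Theorem 3.4.1 shows that, at the number selected by SMUCE, the asymptotic ordering is the opposite one.

### 3.5 Distance to the best approximation

**Theorem 3.5.1.** *Under Assumptions 1 and 2, in probability,*

$$
\frac{\langle\vec f-f,\ f^*_{\hat K}-f\rangle}{\Delta_{\hat K}^2}\to0,
\qquad
\frac{\|\vec f-f^*_{\hat K}\|^2}{\Delta_{\hat K}^2}\to2 .
$$

*Proof.* (i) *Reduction to a random walk.* Fix a regular block and condition on the data to its left. The first greedy change-point $x_0$ in the block is known after $m=x_0/\delta+1$ of its observations. So $T=\tau_m\wedge2$ is a stopping time, where we put $T=2$ if there is no such change-point. On $\Omega$, we have $|T-x_0|\le2n^{-1/4}$.

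Put $X_j=R_+^j(T)$. By Lemma 3.1.1 and (3.4), with probability $1-O(N^{-7})$ all greedy change-points in the block satisfy $|x_j-X_j|\le1/N$.

Let $\chi$ be the 1-periodic function with $\chi(t)=\frac12-t$ on $[0,1)$. Define the adapted process $\psi(t)=\chi(t-X_j)$ on $[X_j,X_{j+1})$, with $\psi=0$ before $T$. Lemma 3.1.1 shows that, on each greedy segment, $\vec f-\tilde f$ differs from $\psi$ by $O(\varepsilon H)$ outside a set of length $O(\varepsilon H)$.

Scale these processes back to the original units, and set $\psi=0$ on flat blocks. Bounding the exceptional pieces as in step (iv) of the proof of Theorem 3.3.1, we obtain

$$
\|\vec f-f-\psi\|=o_P(1/k). \tag{3.16}
$$

(ii) *The walk forgets its phase.* Return to rescaled units, and consider the walk started at zero. Let $\varepsilon^{-5/2}\le t\le\varepsilon^{-3}$ and $j=\lfloor t/\mu\rfloor$. For each fixed integer $l\ne0$, the moment estimates for the steps give

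$$
|\mathbf Ee^{2\pi\mathrm i\,lX_j}|\le e^{-cj\varepsilon^2}\to0.
$$

Thus $t-X_j$ is asymptotically uniform modulo one.

The index of the step containing $t$ is $j+O_P(\varepsilon^{-1/2})$. Over this range of indices, $X_i-i$ changes by $O_P(\varepsilon^{1/2})$. Since $\chi$ has mean zero, $\mathbf E\psi(t)\to0$ uniformly over these $t$.

(iii) *Concentration.* Fix a deterministic $\varphi\in L^2[0,N)$, and cut the block into windows $I$ of length $\varepsilon^{-3}$, the last possibly shorter. Then

$$
\Big|\int_I\psi\varphi\Big|\le\varepsilon^{-3/2}\|\varphi\mathbf 1_I\|.
$$

Restart the walk at its first point in $I$ and apply (ii). The conditional mean of the integral, given the past at the start of $I$, is $o(\varepsilon^{-3/2})\|\varphi\mathbf 1_I\|$. These conditional means sum to $o(\sqrt N)\|\varphi\|$.

By Azuma's inequality, the martingale part exceeds $\varepsilon\sqrt N\|\varphi\|$ in absolute value with probability at most $2\exp(-cN\varepsilon^5)$. This is smaller than any power of $1/n$. We may therefore take a union bound over all regular blocks and over the $n$ functions $\varphi=f_K^*-f$, $1\le K\le n$. The Cauchy–Schwarz inequality across blocks then gives, in the original units,

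$$
|\langle\psi,\ f_K^*-f\rangle|\le o_P(1/k)\,\Delta_K\qquad\text{simultaneously for all }K\le n.
$$

Take $K=\hat K$. The first limit follows from (3.16), and the second then follows from Theorem 3.3.1. ∎

## 4 Discussion and outlook

On a smooth trend, the multiscale constraint makes the squared slope times the cubed segment length nearly constant. The best $L^2$-approximation obeys the same rule, which explains the leading constant one. Minimizing the number of segments then leaves so little freedom that no solution can follow the noise as least squares does. This explains the smaller excess loss.

Several questions remain open.

(a) For the solution of largest likelihood, we show only that the normalized excess loss lies asymptotically between 3 and $C_*$. Its exact constant is unknown, and Theorem 3.5.1 is proved only for the greedy solution.

(b) Our results are asymptotic and concern a fixed signal. They do not assert that the order $\hat K/n$ is minimax, and they do not cover general members of the approximation spaces of Guo (2017).

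(c) We test all intervals. With dyadic lengths only, the outer thirds of a segment are usually not tested, so even the leading constant may change.

(d) Lemma 3.3.3 rests on monotonicity and on the estimate for two nearby walks. It may extend to piecewise polynomial segmentation, once an analogue of Lemma 3.1.1 is available.
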